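# Noisy Subspace Clustering with an Order-Optimal Number of Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subspace clustering when an adversary adds irrelevant features to noisy data. We work in the fully random model, with $N$ points, $D$ true features, subspaces of dimension $d$, $n=\rho d$ points per subspace, and Gaussian noise of level $\sigma\ge0$. Assume that $d,n,\sigma$ are known, $\min\{n,d\}\gtrsim\log(ND)$ and $D\gtrsim(1+\sigma^2)^2d\log(ND)$. We prove that the largest number of irrelevant features under which exact clustering is possible is, up to absolute constants,
$$D\cdot\min\Big\{\frac{\sqrt\rho}{1+\sigma^2},\ \frac1{\sqrt{1+\sigma^2}}\Big\}.$$
A polynomial-time method attains this order. The result includes noise much stronger than the signal, and subspaces that contain far fewer points than their dimension. The previous guarantee, for the robust Dantzig selector, requires $\sigma=0$ and $\rho>1$, and tolerates $O(D\log\rho/(d\log(ND)))$ irrelevant features.

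## 1 Introduction

Subspace clustering groups data points according to the low-dimensional subspaces that generated them. In practice the measurements are noisy, and some recorded features may have nothing to do with the subspaces. We ask how many such features can be tolerated when their positions are unknown and their values are chosen by an adversary.

Qu and Xu [1] introduced this problem. Their robust Dantzig selector combines the Dantzig selector [2] with the robust inner product of [3]. They treat the noiseless fully random model with $\rho>1$ and $d\lesssim D\log\rho/\log N$. Their Theorem 2 establishes the subspace detection property (no false connections) when the number $D_1$ of irrelevant features satisfies
$$D_1\lesssim \frac{D\log\rho}{d\log(ND)}.\tag{1}$$

Noise without irrelevant features is treated in [4, 5, 6], and corruptions of bounded norm in [5, 7]. One may also regard the features as samples and apply robust statistics. The efficient sparse estimators of [8, 9] need a sample size quadratic in the sparsity, which here is the number of points used to represent a given point. Adil et al. [10] give robust regression with unknown covariance from nearly linearly many samples, with error of order $\sqrt\epsilon$ at contamination rate $\epsilon$. They also give evidence that this error cannot be improved efficiently in general. We must detect a correlation of order $\epsilon$ with a set of points that is itself unknown.

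In this paper we determine the order of the tolerable $D_1$ as a function of the noise and the sampling density, under the assumptions in the abstract. At fixed $\rho$ and $\sigma$ we gain a factor $d\log(ND)$ over (1), and we recover the partition itself.

The method uses the fact that added features contribute a positive semidefinite term to the Gram matrix. A convex program exploits this to locate most of one cluster. A test with a bounded objective then decides membership in that cluster for every point.

Several ingredients come from earlier work. Convex programs over sample weights go back to [11]. Error $O(\epsilon)$ under additive contamination, without a logarithmic loss, was obtained for Gaussian estimation problems in [12, 13]. Gaussian reweighting of second moments is used in [14], and bounded nonconvex criteria in [15]. Our impossibility proof combines the two-point contamination argument of [16] with Marton's inequality [17].

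## 2 Problem Setup and Method

### 2.1 Notations and Model

The indices $1,\dots,N$ are partitioned into unknown clusters $\mathcal C_1,\dots,\mathcal C_L$, each of size $n=\rho d$. In the *fully random model*,
$$x_i=U_ra_i+\sigma e_i/\sqrt D,\qquad i\in\mathcal C_r .$$
Here $U_r$ is a uniformly random $D\times d$ matrix with orthonormal columns, $a_i$ is uniform on the unit sphere of $\mathbb R^d$, and $e_i\sim N(0,I_D)$, all independent. Let $X_A=[x_1,\dots,x_N]$.

An adversary who knows all these variables appends $D_1$ arbitrary rows and permutes the rows. We observe the resulting matrix $X$. We know $d,n,\sigma$, but not $D_1$.

**Table 1: Symbols and notations**

| Symbol | Meaning |
|---|---|
| $p,\ \ell$ | $D+D_1$ and $\log(ND)$ |
| $\mathcal A,\ \mathcal O$ | indices of the true and the irrelevant rows |
| $\theta,\ \mu$ | $1/(1+\sigma^2)$ and $\theta/\sqrt d$ |
| $s,\ \lambda_0$ | $\min\{n,d/\theta\}$ and $1+\theta s/d\le2$ |
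| $R$ | $\mu\sqrt s=\min\{\theta\sqrt\rho,\sqrt\theta\}\le1$ |
| $y_k,\ y_{k,T}$ | row $k$ of $\sqrt{\theta p}\,X$, and its restriction to the columns $T$ |
| $\Omega_T,\ \Omega_{T,i}$ | principal submatrix on $T$; column $i$ restricted to $T$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or spectral norm; Frobenius norm |
| $\Vert\cdot\Vert_1,\ \Vert\cdot\Vert_\infty$ | entrywise norms |

The letter $C$ denotes absolute constants, and $O_K(\cdot)$ hides constants that depend only on $K$.

### 2.2 Method

The method has constant parameters $K,\eta,h,\zeta$. Put
$$\lambda=\lambda_0+(K+1)R,\qquad \alpha=\zeta R/(Np)^4 .$$
We first clip all entries of the $y_k$ to $[-p,p]$. We then use three routines.

**The program $\mathbf P(J)$.** For a set $J$ of columns, minimize $\|M\|_F$ over symmetric $J\times J$ matrices $M$ with zero diagonal and over $w\in[0,1]^p$, subject to
$$\sum_k(1-w_k)\le\zeta Rp,\qquad \Big\|I+M-\frac1p\sum_kw_k\,y_{k,J}y_{k,J}^T\Big\|_\infty\le\zeta\mu .$$
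An ordered pair $(i,j)$ is an *edge* of $M$ if $|M_{ij}|\ge\eta^3\mu$.

For the other two routines, fix a set $T$ and a matrix $H\succeq0$ indexed by $T$. Write $u_k=y_{k,T}$ and $\omega_k=\exp(-u_k^THu_k/2)$.

**Test$(i,T,H)$, for $i\notin T$.** Define
$$F(\beta)=\frac1p\sum_k\omega_k\sin(y_{ki})\sin\langle\beta,u_k\rangle,\qquad \Phi(\beta)=\frac{F(\beta)}R-\frac{\|\beta\|^2}{2h}.$$
Start at $\beta=0$. If $\|\beta\|\ge h/100$, accept. Otherwise, if $\|\nabla\Phi(\beta)\|\le1/100$, reject. Otherwise move a distance $\alpha$ in the direction of $\nabla\Phi(\beta)$ and repeat.

**Filter$(T)$.** Define $Z_\lambda(H)=\det(I+\lambda H)^{-1/2}$ and
$$\mathcal D(H)=\frac1p\sum_k\omega_ku_ku_k^T-Z_\lambda(H)\,\lambda(I+\lambda H)^{-1}.$$
Start at $H=0$. While $\mathcal D(H)$ has an eigenvalue above $R$, add $\alpha vv^T$ to $H$, where $v$ is a top unit eigenvector. Return $H$.

**The algorithm.** Form a reference set $J_0$ by keeping each column independently with probability $s/n$. Set $J=J_0$, and repeat the following until $J$ is empty.

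1. Solve $\mathbf P(J)$. Among the neighborhoods of vertices in the resulting graph, choose a set $T$ such that $\big||T|-s\big|\le3\eta^2s$ and the solution $M$ of $\mathbf P(T)$ has at most $\eta s^2/10$ non-edges.
2. Put $H_1=hM^2/\|M\|_F^2$. Let $T'$ consist of $T$ and all $i\in J_0\setminus T$ accepted by Test$(i,T,H_1)$.
3. Output as one cluster all $i\le N$ accepted by Test$(i,T'\setminus\{i\},\mathrm{Filter}(T'\setminus\{i\}))$. Remove this cluster from $J$.

We count operations on real numbers, and treat convex programs and eigenproblems as solved exactly. The proofs have slack wherever these solutions are used, so inverse-polynomial accuracy is enough.

## 3 Main Results

### 3.1 Deterministic Model

Fix $J_0$ and let $P_r=\mathcal C_r\cap J_0$. Let $\Omega$ be a symmetric $N\times N$ matrix that vanishes on the diagonal and between different clusters, and put $\Sigma=I+\Omega$. One should think of $\Sigma$ as the covariance of a true row.

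The first four conditions concern $\Omega$. They are required for every $r$.

**(A1)** $\big||P_r|-s\big|\le\eta^2s$, and $-KR\,I\preceq\Omega_{P_r}\preceq(\lambda_0-1+KR)I$.

**(A2)** For every $i\in\mathcal C_r$:
- $R/2\le\|\Omega_{P_r,i}\|\le2R$;
- $\|\Omega_{S,i}\|\le R/1000$ for all $S\subseteq P_r$ with $|S|\le\eta s$;
- $|\Omega_{ji}|\ge2\eta^3\mu$ for all but at most $\eta^2s$ indices $j\in P_r$.

**(A3)** Suppose $S\subseteq P_r$ and $|P_r\setminus S|\le\eta s$. If a matrix $\Pi$ satisfies $\|\Pi\|\le1$ and $\|\Pi\Omega_S\|_F\le\eta R\sqrt s$, then $\|\Pi\Omega_{S,i}\|\le R/8$ for all but at most $d$ indices $i\in P_r\setminus S$.

**(A4)** If $S\subseteq P_r$, $|P_r\setminus S|\le d+1$ and $i\in\mathcal C_r\setminus S$, then $m=\Omega_{S,i}$ satisfies $m^T\Sigma_Sm\ge(\lambda_0-KR)\|m\|^2$.

The next three conditions concern the true rows before clipping.

**(B1)** $\big\|\frac1p\sum_{k\in\mathcal A}y_ky_k^T-\Sigma\big\|_\infty\le\zeta\mu$.

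**(B2)** For $T\subseteq J_0$ with $|T|\le2s$, put $Q_T=\Omega_T+KR\,I$. For all $\delta\in[0,1]^{\mathcal A}$ with $\sum_k\delta_k\le\zeta Rp$,
$$\frac1p\sum_{k\in\mathcal A}\delta_k\,y_{k,T}^TQ_Ty_{k,T}\le\sqrt\zeta\,R^2s .$$

**(B3)** Let $|T|\le2s$ and $|T\setminus J_0|\le1$. There is $\tilde\Sigma\succeq0$ with $\|\tilde\Sigma-\Sigma_T\|\le\zeta R$ such that
$$\Big|\frac1p\sum_{k\in\mathcal A}f(y_{k,T})-\mathbb E_{y\sim N(0,\tilde\Sigma)}f(y)\Big|\le\zeta R$$
for all functions $f(y)=\langle v,y\rangle^j\cos(\langle b,y\rangle+\phi)\,e^{-y^THy/2}$. Here $j\in\{0,1,2\}$, $\|v\|=1$, $\|b\|\le2$, $\phi\in\{0,\pi/2\}$, $H\succeq0$ and $\operatorname{tr}H\le1$.

**Theorem 1.** *For every $K\ge1$ and $0<\eta\le10^{-3}$ there is $h>0$ such that the following holds for all sufficiently small $\zeta>0$. Suppose that $\eta s\ge2$, that (A1)–(A4) and (B1)–(B3) hold, and that $D_1\le\zeta Rp$. Then, whatever the irrelevant rows are, the algorithm outputs exactly $\mathcal C_1,\dots,\mathcal C_L$, in time polynomial in $N$, $p$ and $1/\mu$.*

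### 3.2 Random Model

**Theorem 2.** *There are absolute constants $C_0,c_0>0$ and absolute values of $K,\eta,h,\zeta$ with the following property. In the fully random model, suppose that*
$$\min\{n,d\}\ge C_0\log(ND),\qquad D\ge C_0(1+\sigma^2)^2\,d\log(ND).\tag{2}$$
*With probability at least $1-1/N$, the algorithm recovers the partition exactly, in time polynomial in $N$ and $D$, for every choice of*
$$D_1\le c_0\,D\min\Big\{\frac{\sqrt\rho}{1+\sigma^2},\frac1{\sqrt{1+\sigma^2}}\Big\}=c_0RD$$
*irrelevant features.*

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. In the fully random model, suppose that (2) holds, $L\ge2$ and $D_1\ge C_1RD$. For every algorithm, efficient or not, there are a partition and a randomized adversary for which it fails to return the partition with probability at least $0.45$.*

**Remark 1.** The theorems identify two regimes. For $\rho\le1+\sigma^2$, the tolerance has order $D\sqrt\rho/(1+\sigma^2)$ and grows with the number of points. This includes $\rho<1$, where no point lies in the span of the other points of its cluster. For $\rho\ge1+\sigma^2$, the tolerance has order $D/\sqrt{1+\sigma^2}$, and further points change it by at most a constant factor.

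**Remark 2.** For $\sigma=0$ and fixed $\rho>1$, the hypotheses (2) agree with those needed in [1], up to constants and the replacement of $\log N$ by $\log(ND)$. When $\rho\to\infty$, the result of [1] also reaches values of $d$ outside (2), and we claim no improvement there. Theorem 1 is not comparable with the deterministic theorem of [1].

## 4 Proof of Theorem 1

We take $h$ small in terms of $K$, and then $\zeta$ small in terms of $K,\eta,h$. By (B1), the entries of true rows are at most $\sqrt{2p}$ in absolute value, so clipping does not change them.

### 4.1 Bounding the error of the convex program

**Lemma 1.** *Let $J\subseteq J_0$ be a union of sets $P_r$, or let $|J|\le2s$. Then $\mathbf P(J)$ is feasible. Its solution satisfies $\|M\|_F\le\|\Omega_J\|_F$ and*
$$\|M-\Omega_J\|_F^2\le5\sqrt\zeta\,R^2\max\{|J|,s\}.$$

*Proof.* By (B1), the pair $(\Omega_J,\mathbf 1_{\mathcal A})$ is feasible, so $\|M\|_F\le\|\Omega_J\|_F$. Put $Q=\Omega_J+KR\,I$, which is positive semidefinite by (A1). Since $M$ and $\Omega_J$ have zero diagonal,
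$$\|M-\Omega_J\|_F^2\le2\langle\Omega_J,\Omega_J-M\rangle=2\langle Q,\Omega_J-M\rangle .$$
Subtracting the two feasibility constraints gives
$$\Omega_J-M=\frac1p\sum_{k\in\mathcal A}(1-w_k)y_{k,J}y_{k,J}^T-\frac1p\sum_{k\in\mathcal O}w_ky_{k,J}y_{k,J}^T+E,\qquad\|E\|_\infty\le2\zeta\mu .$$
We pair each of the three terms with $Q$.

The irrelevant rows contribute a nonpositive amount, because $Q\succeq0$.

The true rows contribute at most $2\sqrt\zeta R^2\max\{|J|,s\}$. This follows from (B2), applied either to $J$ or to each of its at most $2|J|/s$ blocks $P_r$.

Finally, (A2) gives $\|Q\|_1\le(K+3)|J|R\sqrt s$, so $\langle Q,E\rangle\le2(K+3)\zeta R^2|J|$. Adding these bounds proves the lemma. ∎

### 4.2 Construction of an approximate cluster

**Lemma 2.** *If $J$ is a nonempty union of sets $P_r$, then Step 1 finds a set $T$. Every set that it can choose satisfies $|T\triangle P_r|\le\eta s/2$ for some $P_r\subseteq J$.*

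*Proof.* Call $(i,j)$ *wrong* if $|M_{ij}-\Omega_{ij}|\ge\eta^3\mu$. Since $R^2=\mu^2s$, Lemma 1 bounds the number of wrong pairs by $\eta^2s|J|$ for $\mathbf P(J)$. It bounds the number by $\eta^2s^2$ for $\mathbf P(T)$ when $|T|\le2s$.

Some vertex $i$, say in $P_r$, therefore has at most $\eta^2s$ wrong pairs in its row. By (A2), its neighborhood $T$ satisfies $|T\triangle P_r|\le2\eta^2s$, and so it has an admissible size.

Consider a non-edge of the solution of $\mathbf P(T)$. It has an endpoint outside $P_r$, or it lies inside $P_r$ with $|\Omega_{ij}|<2\eta^3\mu$, or it is wrong. There are at most $(8+2+1)\eta^2s^2\le\eta s^2/10$ such pairs. Hence this $T$ qualifies.

Conversely, let $T$ qualify, and choose $r$ to maximize $|T\cap P_r|$. At least $|T|\,|T\setminus P_r|$ ordered pairs in $T$ join different clusters. Each is a non-edge or is wrong, so $|T\setminus P_r|\le\eta s/5$. Therefore
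$$|T\triangle P_r|=2|T\setminus P_r|+|P_r|-|T|\le2\eta s/5+4\eta^2s\le\eta s/2 .\qquad∎$$

### 4.3 The membership test

Call $T\subseteq J_0$ an *$r$-core* if $|T\triangle P_r|\le\eta s$. For an $r$-core $T$ and $i\notin T$, put $m=\Omega_{T,i}$. By (A2),
$$R/3\le\|m\|\le2R\quad\text{if }i\in\mathcal C_r,\qquad\quad\|m\|\le R/1000\quad\text{if }i\notin\mathcal C_r.\tag{3}$$

Let $\tilde\Sigma$ be given by (B3) for $T\cup\{i\}$. Denote its $T\times T$ block by $\tilde\Sigma_T$, and its column $i$ restricted to $T$ by $\tilde m$. By (A1), $\tilde\Sigma_T\preceq\lambda I$, and $\lambda\le K+3$.

Multiplying the law $N(0,\tilde\Sigma)$ by $e^{-u^THu/2}$, where $u$ denotes the coordinates in $T$, gives $Z\cdot N(0,\Sigma')$. Here $\Sigma'\preceq\tilde\Sigma$, and
$$Z=\det(I+\tilde\Sigma_TH)^{-1/2},\qquad\Sigma'_T=(I+\tilde\Sigma_TH)^{-1}\tilde\Sigma_T,\qquad m'=(I+\tilde\Sigma_TH)^{-1}\tilde m,\tag{4}$$
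where $m'$ is column $i$ of $\Sigma'$ restricted to $T$. These formulas follow by completing the square, and extend to singular $\tilde\Sigma$ by continuity.

The influence of the irrelevant rows is measured by
$$B=\frac1p\sum_{k\in\mathcal O}\omega_ku_ku_k^T .$$

**Lemma 3.** *Let $T$ be an $r$-core, $i\notin T$ and $\operatorname{tr}H\le h$. The test stops within $O(1/(\alpha R))$ steps. It rejects if $i\notin\mathcal C_r$. It accepts if there is a unit vector $v$ with*
$$\langle v,m\rangle\ge R/8,\qquad v^TBv\le10KR.\tag{5}$$

*Proof.* The Hessian of $\Phi$ has norm at most $Np^2/R+1/h$, so each step raises $\Phi$ by at least $\alpha/200$. Since $\Phi(0)=0$ and $\Phi\le1/R$, the test stops as claimed. At its final point, $\Phi(\beta)\ge0$ and $\|\beta\|\le h$.

By (4), the Gaussian counterpart of $F$ is
$$\bar F(\beta)=Z\exp\!\big(-(\Sigma'_{ii}+\beta^T\Sigma'_T\beta)/2\big)\sinh\langle\beta,m'\rangle .$$
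We have $1-O_K(h)\le Z\le1$ and $\|m'-m\|=O_K(h)R$. By the product-to-sum formulas and (B3), the part of $F$ that comes from true rows is within $\zeta R$ of $\bar F$. The same holds for its derivative in any unit direction.

*Rejection.* Since $\Sigma'\succeq0$, we have $2|\langle\beta,m'\rangle|\le\Sigma'_{ii}+\beta^T\Sigma'_T\beta$. Together with $|\sinh t|\le|t|e^{|t|}$, this gives $|\bar F(\beta)|\le\|m'\|\|\beta\|$. The irrelevant rows change $F$ by at most $D_1/p\le\zeta R$.

If $i\notin\mathcal C_r$, then $\|m'\|\le R/400$ by (3). At a point with $h/100\le\|\beta\|\le h$ we would have
$$\Phi(\beta)\le\|\beta\|\Big(\frac1{400}-\frac1{200}\Big)+2\zeta<0 .$$
So the test cannot accept.

*Acceptance.* If the test rejects, then $\|\nabla F(\beta)\|\le R/50$ at its final point. On the other hand, $\Sigma'_{ii}\le1+\zeta$, so differentiating $\bar F$ and using (5) gives
$$\langle v,\nabla\bar F(\beta)\rangle\ge\big(e^{-1/2}/8-O_K(h)\big)R\ge R/15 .$$
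By Cauchy–Schwarz and $\omega_k\le1$, the irrelevant rows change this derivative by at most
$$\frac1p\sum_{k\in\mathcal O}\omega_k|\langle v,u_k\rangle|\le\sqrt{(D_1/p)\,v^TBv}\le\sqrt{10K\zeta}\,R .$$
Thus $\langle v,\nabla F(\beta)\rangle>R/50$, a contradiction. ∎

The lemma does not require the algorithm to know $v$. It remains to produce weights for which such a direction exists.

### 4.4 Bounding the number of missing points

**Lemma 4.** *Let $T$ and $r$ be as in Lemma 2. Then Step 2 gives $|T'\triangle P_r|\le\eta s/2$ and $|P_r\setminus T'|\le d$.*

*Proof.* The matrix $M$ has edges, so $H_1$ is well defined, and $\operatorname{tr}H_1=h$. By Lemma 3, only points of $P_r$ are added. This proves the first claim.

Since $te^{-t/2}\le1$ for $t\ge0$, we have $\omega_k\|Mu_k\|^2\le\|M\|_F^2/h$ for every row. Hence $\operatorname{tr}(MBM)\le\zeta R\|M\|_F^2/h$.

Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalues above $R$. Then $\Pi\preceq B/R$, so $\|\Pi M\|_F^2\le(\zeta/h)\|M\|_F^2$. By Lemma 1 and (A2), $\|M\|_F\le3R\sqrt s$ and
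$$\|\Pi\Omega_T\|_F\le\|\Pi M\|_F+\|M-\Omega_T\|_F\le\eta R\sqrt s .$$

Apply (A3) to $S=T\cap P_r$ and the columns of $\Pi$ indexed by $S$. It shows that $m=\Omega_{T,i}$ satisfies $\|\Pi m\|\le R/8$ for all but at most $d$ points $i\in P_r\setminus T$. For each such point, let $v$ be the unit vector along $(I-\Pi)m$. Then $v^TBv\le R$, and $\langle v,m\rangle\ge R/3-R/8$ by (3). So (5) holds and the point is accepted. ∎

### 4.5 Exact recovery

**Lemma 5.** *Let $T$ be an $r$-core with $|P_r\setminus T|\le d+1$, and let $i\notin T$. Then Filter$(T)$ stops within $4\zeta/\alpha$ steps and returns $H$ with $\operatorname{tr}H\le4\zeta$. If $i\in\mathcal C_r$, then (5) holds for this $H$ and some unit vector.*

*Proof.* Consider the potential
$$\Psi(H)=\frac1p\sum_k\omega_k-Z_\lambda(H),\qquad\Psi(0)=0 .$$
We use $e^{-t}\le1-t+t^2/2$ and $(1+t)^{-1/2}\ge1-t/2$ for $t\ge0$, together with the matrix determinant lemma. For a step of the filter they give
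$$\Psi(H+\alpha vv^T)-\Psi(H)\le-\frac\alpha2v^T\mathcal D(H)v+\frac{\alpha^2N^2p^4}8\le-\frac{\alpha R}4 .$$
Hence $\Psi(H)\le-R\operatorname{tr}H/4$ at every iterate.

Since $\tilde\Sigma_T\preceq\lambda I$, we have $Z\ge Z_\lambda(H)$. Thus (B3) gives $\Psi(H)\ge-\zeta R$ whenever $\operatorname{tr}H\le1$. By induction, $\operatorname{tr}H\le4\zeta$ at every iterate. Each step adds $\alpha$ to the trace, which proves the first claim.

At termination $\mathcal D(H)\preceq R\,I$. Subtract the true rows, using (B3) with $j=2$ and (4). This gives
$$B\preceq2R\,I+Z\big[(\lambda^{-1}I+H)^{-1}-\Sigma'_T\big].\tag{6}$$

Now let $i\in\mathcal C_r$, and put $v=m/\|m\|$, $z=\tilde\Sigma_Tv$ and $v'=v+Hz$. By (4), $\Sigma'_Tv'=z$, so
$$v'^T\Sigma'_Tv'=v^T\tilde\Sigma_Tv+z^THz .$$
Also,
$$v'^T(\lambda^{-1}I+H)^{-1}v'=\max_x\Big\{2\langle x,v\rangle-\frac{\|x\|^2}\lambda+2x^THz-x^THx\Big\}\le\lambda+z^THz .$$
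The terms $z^THz$ cancel in (6). By (A4), $\lambda-v^T\tilde\Sigma_Tv\le(2K+2)R$. Therefore
$$v'^TBv'\le2R\|v'\|^2+(2K+2)R .$$
Finally $\|v'-v\|\le4\zeta(K+3)$. Together with (3), this shows that $v'/\|v'\|$ satisfies (5). ∎

We can now finish the proof. Suppose that $J$ is a nonempty union of sets $P_r$. By Lemmas 2 and 4 and $\eta s\ge2$, there is $P_r\subseteq J$ such that every set $T'\setminus\{i\}$ is an $r$-core missing at most $d+1$ points of $P_r$. By Lemmas 3 and 5, Step 3 outputs exactly $\mathcal C_r$.

After this cluster is removed, $J$ is again a union of sets $P_r$. Theorem 1 follows by induction. The step counts above give the running time. ∎

## 5 Proof of Theorem 2

Put $\Omega_{ij}=\theta\langle a_i,a_j\rangle$ for distinct $i,j$ in the same cluster, and $\Omega_{ij}=0$ otherwise. Write $\varrho=s/d$, so that $R=\theta\sqrt\varrho$. By (2),
$$s\ge C_0\ell,\qquad \xi:=\sqrt{s\ell/D}\le R/\sqrt{C_0}.\tag{7}$$
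We choose $K$ and $\eta$ first, then $h$ and $\zeta$, and finally $C_0$ large and $c_0$ small.

We use Bernstein's inequality, Gaussian concentration, and the following bounds from [18, Corollary 5.35, Theorem 5.39 with Remark 5.40, and Theorem 5.58]. Each fails with probability at most $2e^{-t}$. Write $\psi(x)=\max\{x,x^2\}$.

For a standard Gaussian $D\times q$ matrix $G$,
$$\|G^TG/D-I\|\le C\psi\big(\sqrt{(q+t)/D}\big).\tag{8}$$
For a $d\times q$ matrix $A$ with independent uniform unit columns,
$$\Big\|\frac dqAA^T-I\Big\|\le C\psi\Big(\sqrt{\frac{d+t}q}\Big),\qquad\|A^TA-I\|\le C\psi\Big(\sqrt{\frac{q+t}d}\Big),\tag{9}$$
where the second bound is for $q\le d$.

In each union bound below, we take the deviation parameter large enough that the total failure probability is $O((ND)^{-2})$.

### 5.1 Bounding the geometry of the clusters

Let $A_S$ have columns $a_j$, $j\in S$. Bernstein's inequality gives $\big||P_r|-s\big|\le C\sqrt{s\ell}\le\eta^2s$ for all $r$. We condition on such a set $J_0$.

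**Condition (A1).** If $|P_r|<d$, then (9) gives $\|\Omega_{P_r}\|\le CR$. If $|P_r|\ge d$, then (9) and $\ell\le d/C_0$ give
$$\|A_{P_r}A_{P_r}^T-\varrho I\|\le C\sqrt\varrho .\tag{10}$$
In this case every eigenvalue of $\Omega_{P_r}$ either equals $-\theta\ge-2R$ or lies within $CR$ of $\theta\varrho=\lambda_0-1$. So (A1) holds with an absolute $K$.

**Condition (A2).** Given $a_i$, the variables $\Omega_{ji}/\mu=\sqrt d\langle a_i,a_j\rangle$, $j\in P_r\setminus\{i\}$, are independent. They have variance one, bounded subgaussian norm and bounded density.

Bernstein's inequality gives the bounds on $\|\Omega_{P_r,i}\|$. With a union bound over $S$, it also gives
$$\max_{|S|\le\eta s}\|\Omega_{S,i}\|^2\le C\mu^2\big(\eta s\log(6/\eta)+\ell\big)\le R^2/10^6$$
for small $\eta$. Each variable is below $2\eta^3$ in absolute value with probability at most $C\eta^3$. Chernoff's bound gives the last part of (A2).

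For the other two conditions, apply (9) and a union bound over the nonempty subsets $S'\subseteq P_r$. This gives
$$\|A_{S'}\|^2\le C\Big(1+\frac{|S'|}d\log\frac{6s}{|S'|}\Big).\tag{11}$$

**Condition (A4).** If $\varrho\le2$, then $\lambda_0-1\le2R$. The lower bound already proved for $\Omega_{P_r}$ then gives (A4), after increasing $K$.

If $\varrho>2$, apply (11) to $P_r\setminus S$. With (10), it gives $A_SA_S^T\succeq(\varrho-C\sqrt\varrho)I$. The vector $m=\theta A_S^Ta_i$ lies in the row space of $A_S$. Hence
$$m^T\Sigma_Sm=(1-\theta)\|m\|^2+\theta\|A_Sm\|^2\ge(\lambda_0-CR)\|m\|^2 .$$

**Condition (A3).** There is nothing to prove if $\eta s\le d$, so assume $\varrho>1/\eta$. For small $\eta$, (10) and (11) give $(\varrho/4)I\preceq A_SA_S^T\preceq4\varrho I$.

Put $\Lambda=\theta\Pi A_S^T/(2R)$. Then $\|\Lambda\|\le1$ and $\Lambda A_S=\Pi(\Omega_S+\theta I)/(2R)$. Consequently
$$\|\Lambda\|_F\le\frac2{\sqrt\varrho}\|\Lambda A_S\|_F\le\frac{\eta\sqrt s+\sqrt{2s/\varrho}}{\sqrt\varrho}\le3\sqrt{\eta d}.$$
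Let $q=\lceil9\eta d\rceil$, and let $\|\cdot\|_{(q)}$ be the Euclidean norm of the $q$ largest singular values. By Ky Fan's maximum principle, $\|\Lambda A_{S'}\|_F\le\|A_{S'}\|_{(q)}$ for every $S'$.

Write $a_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. With high probability $\|g_j\|\ge\sqrt d/2$ for all $j$. The norm $\|\cdot\|_{(q)}$ is 1-Lipschitz for the Frobenius norm, and its mean on a standard Gaussian $d\times d$ matrix is at most $2\sqrt{qd}$. Gaussian concentration and a union bound over at most $N^d$ sets therefore give
$$\|A_{S'}\|_{(q)}^2\le C(q+\ell)\le C\eta d\qquad\text{whenever }|S'|=d.$$
For $S'\subseteq P_r\setminus S$ of size $d$, it follows that
$$\sum_{i\in S'}\|\Pi\Omega_{S,i}\|^2=4R^2\|\Lambda A_{S'}\|_F^2\le C\eta dR^2<dR^2/64 .$$
So there cannot be $d$ indices with $\|\Pi\Omega_{S,i}\|>R/8$. This proves (A3).

### 5.2 Bounding the empirical averages

We now condition on $J_0$ and on vectors $a_i$ satisfying (A1)–(A4). The true rows are dependent, so we represent them by Gaussian rows, separately for each fixed set $T$.

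For each cluster meeting $T$, restrict $U_r$ to the span of the $a_i$ with $i\in T\cap\mathcal C_r$. This restriction is a uniformly random orthonormal frame. It therefore has the law of $G_r(G_r^TG_r)^{-1/2}$ for a standard Gaussian matrix $G_r$.

Join these Gaussian matrices and the noise columns into one standard Gaussian $D\times q$ matrix $G$, with $q\le2|T|$. The matrix with rows $y_{k,T}$, $k\in\mathcal A$, then has the law of
$$G\Gamma,\qquad\Gamma=\sqrt{p/D}\;W^{-1/2}\Gamma_0 .\tag{12}$$
Here $\Gamma_0$ is deterministic with $\Gamma_0^T\Gamma_0=\Sigma_T$. The matrix $W$ is block diagonal, with blocks $G_r^TG_r/D$ and an identity block for the noise. In particular, $\|W-I\|\le\|G^TG/D-I\|$.

**Condition (B1).** Take $|T|=2$ and $t=10\ell$ in (8). By (12), the error in (B1) is at most $C\sqrt{\ell/D}\le\zeta\mu$. A union bound over pairs proves (B1).

For (B2) and (B3), there are at most $e^{2s\ell}$ relevant sets $T$. It suffices to prove each condition for a fixed $T$ with failure probability $O(e^{-10s\ell})$. For these sets, (A1) gives $\|\Sigma_T\|\le K+3$. By (7) and (8), we may assume that
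$$\|G\|\le2\sqrt D,\qquad\|\Gamma-\Gamma_0\|=O_K(\xi+D_1/D)\le\zeta R .\tag{13}$$

**Condition (B2).** Put $n_0=\lceil2\zeta RD\rceil$. By (7), $s\le\zeta RD$ and $n_0\le3\zeta RD$. Since $Q_T\succeq0$ and $p\le2D$, it is enough to bound $p^{-1}\|G_{\mathcal B}\Gamma Q_T^{1/2}\|_F^2$ over all sets $\mathcal B$ of $n_0$ rows.

We have $\operatorname{tr}Q_T\le2KRs$. Also $\|Q_T\|\le R(\sqrt{s/d}+2K)$, and $\ell\le\min\{s,d\}$ then gives $\ell\|Q_T\|=O_K(Rs)$.

Let $\Gamma_1=\Gamma_0Q_T^{1/2}$. Gaussian concentration and a union bound over at most $e^{n_0\ell}$ sets $\mathcal B$ give
$$\|G_{\mathcal B}\Gamma_1\|_F^2\le2n_0\|\Gamma_1\|_F^2+C(n_0+s)\ell\|\Gamma_1\|^2=O_K(\zeta R^2sD).$$
By (13),
$$\|G(\Gamma-\Gamma_0)Q_T^{1/2}\|_F^2\le4D\zeta^2R^2\operatorname{tr}Q_T=O_K(\zeta R^2sD).$$
The quantity in (B2) is therefore $O_K(\zeta R^2s)$, which is at most $\sqrt\zeta R^2s$ for small $\zeta$.

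**Condition (B3).** Let $g_k$ be the rows of $G$. For unit $v\in\mathbb R^q$, the variables $\langle v,g_k\rangle^j\cos(\langle b,g_k\rangle+\phi)$ are independent and have bounded subexponential norm.

Take a $D^{-3}$-net of the pairs $(v,b)$ with $\|v\|=1$ and $\|b\|\le D$. It has at most $e^{Cs\ell}$ points. By Bernstein's inequality, the empirical means are within $C\xi$ of their expectations at all points of the net, with failure probability at most $e^{-10s\ell}$.

On the event (13), the empirical means and their expectations are $O(D^{3/2})$-Lipschitz in $(v,b)$. So the bound $C\xi$ extends to all unit $v$ and all $\|b\|\le D$. For arbitrary $b$, the deviation is at most $5$.

Set $\tilde\Sigma=\Gamma^T\Gamma$, and use the identity
$$\cos(\langle b,y\rangle+\phi)\,e^{-y^THy/2}=\mathbb E_{b'\sim N(0,H)}\cos(\langle b+b',y\rangle+\phi).$$
By Markov's inequality, $\|\Gamma(b+b')\|>D$ has probability $O_K(D^{-2})$. The preceding bounds are uniform, so they apply although $\Gamma$ depends on $G$. The deviation in (B3) is therefore $O_K(\xi)$ with normalization $1/D$.

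Changing the normalization to $1/p$ costs $O_K(D_1/D)$. Likewise, $\|\tilde\Sigma-\Sigma_T\|=O_K(\xi+D_1/D)$. Both errors are at most $\zeta R$ when $C_0$ is large and $c_0$ is small.

### 5.3 The number of irrelevant features

The events above do not depend on the irrelevant rows, and they give (B1)–(B3) for every $D_1\le c_0RD$. Their total failure probability is at most $1/N$. We also have $D_1\le\zeta Rp$, $\eta s\ge2$ and $1/\mu\le\sqrt D$. Theorem 1 now gives Theorem 2. ∎

## 6 Proof of Theorem 3

For two laws on a product space, let $\mathcal W$ be the minimum, over couplings, of the expected number of coordinates that differ. Let $\gamma$ be the standard Gaussian law on $\mathbb R^q$, and let $g\sim\gamma$ be independent of a random vector $z$. We use two known inequalities:
$$\mathcal W(\nu,\gamma)\le\sqrt{\tfrac q2\,\mathrm{KL}(\nu\|\gamma)},\qquad\mathrm{KL}\big(\sqrt\theta z+\sqrt{1-\theta}\,g\,\big\|\,\gamma\big)\le\theta\,\mathrm{KL}(z\|\gamma).\tag{14}$$
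The first is Marton's inequality [17]. The second is the decay of entropy along the Ornstein–Uhlenbeck semigroup [19, Chapter 5].

### 6.1 Bounding the information about one point

Consider one point $x=u+\sigma e/\sqrt D$, where $u=Ua$. Let $X_-$ be the other $n-1$ noisy points of its cluster, and let $\nu$ be the conditional law of $x$ given $X_-$.

**Lemma 6.** *There is a fixed law $\pi$ on $\mathbb R^D$ such that $\mathbb E\,\mathcal W(\nu,\pi)\le CRD$.*

*Proof.* If $\sigma<1$ and $\rho>1/2$, then $R>1/3$ and the claim is trivial.

If $\sigma\ge1$ and $\theta\rho\ge1$, let $\pi$ be the law of the noise. Given $u$, coordinate $k$ of $x$ is within total variation distance $\sqrt D|u_k|/\sigma$ of pure noise. Coupling coordinatewise gives $\mathcal W(\nu,\pi)\le D/\sigma\le\sqrt2RD$.

In the two remaining cases $R=\theta\sqrt\rho$. We first show that the mutual information satisfies
$$I(u;X_-)\le4\theta\rho D.\tag{15}$$

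*The case $\sigma\ge1$, $\theta\rho<1$.* Draw a uniform unit vector $u$, a uniform frame $\tilde U$ and the coefficient vectors independently. Set $U=O\tilde U$, where $O$ is the reflection that exchanges $\tilde Ua$ and $u$. By rotation invariance this generates the correct model. Moreover, $\|U-\tilde U\|_F\le2$.

Condition on $\tilde U$ and the coefficient vectors, which are independent of $u$. Compare $X_-$ with the Gaussian law that has means $\tilde Ua_j$, which does not depend on $u$. This gives
$$I(u;X_-)\le\frac D{2\sigma^2}\sum_j\mathbb E\|(U-\tilde U)a_j\|^2\le\frac{2\rho D}{\sigma^2}\le4\theta\rho D .$$

*The case $\sigma<1$, $\rho\le1/2$.* By data processing, we may replace $X_-$ by the noiseless points. They span a space $V$ of dimension $n-1$. Given these points, the squared norm $\tau$ of the projection of $u$ onto $V$ has law
$$\mathrm{Beta}\big(\tfrac{n-1}2,\tfrac{d-n+1}2\big).$$
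The directions of the two components of $u$ are uniform in $V$ and $V^\perp$, and are independent of each other and of $\tau$. The marginal law of $u$ has the same description with $D$ in place of $d$.

The Beta function decreases in its second argument. The relative entropy between the two laws is therefore at most
$$\frac{D-d}2\,\mathbb E[-\log(1-\tau)]\le\frac D2\,\mathbb E\frac\tau{1-\tau}=\frac D2\cdot\frac{n-1}{d-n-1}\le\rho D .$$
Since $\theta\ge1/2$, this proves (15).

Now let $z$ be the first $D-2$ coordinates of $\sqrt D\,u$. It is uniform in the ball of radius $\sqrt D$, so Stirling's formula gives $\mathrm{KL}(z\|\gamma)\le C\log D$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z\mid X_-)\,\|\,\gamma\big)=I(z;X_-)+\mathrm{KL}(z\|\gamma)\le4\theta\rho D+C\log D .$$

The first $D-2$ coordinates of $\sqrt{\theta D}\,x$ are $\sqrt\theta z+\sqrt{1-\theta}\,g$. Take $\pi=N(0,I/(\theta D))$, and allow the last two coordinates to differ. By (14) and Jensen's inequality,
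$$\mathbb E\,\mathcal W(\nu,\pi)\le2+\sqrt{\tfrac12\theta D\,(4\theta\rho D+C\log D)}\le CRD .$$
The last step uses $\log D\le\theta\rho D$ and $RD\ge1$, which follow from (2). ∎

### 6.2 Construction of the irrelevant features

Fix $i\in\mathcal C_1$ and $j\in\mathcal C_2$, and form a second partition by exchanging them. The two partitions differ because $n\ge2$. The other $N-2$ columns have the same law under both, so we take those columns to be equal.

Given those columns, $(x_i,x_j)$ has law $\nu_1\otimes\nu_2$ under the first partition and $\nu_2\otimes\nu_1$ under the second. Each $\nu_r$ is distributed as $\nu$ in Lemma 6.

By the triangle inequality for $\mathcal W$, we can couple the two matrices $X_A$ and $X_A'$ so that they differ in at most $4CRD$ rows on average. With $C_1=40C$, Markov's inequality shows that they differ in at most $D_1$ rows with probability at least $0.9$.

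Under either partition, the adversary samples the other matrix from this coupling. If at most $D_1$ rows differ, it appends the other matrix's versions of those rows and pads with zero rows up to $D_1$. Otherwise it appends only zero rows. It then sorts all rows lexicographically.

The two observed matrices are identical with probability at least $0.9$. The two error probabilities of any algorithm thus sum to at least $0.9$, and one of them is at least $0.45$. ∎

## 7 Conclusion

In the fully random model under (2), exact subspace clustering tolerates $\Theta(RD)$ adversarial irrelevant features, and this order is attainable in polynomial time. The constants in Theorems 2 and 3 do not match, and we have not optimized the running time, which has high degree. Unequal cluster sizes, an unknown noise level and subspaces of dimension below $\log(ND)$ are not covered.

## References

[1] C. Qu and H. Xu. Subspace clustering with irrelevant features via robust Dantzig selector. *NIPS*, 2015.

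[2] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 2007.

[3] Y. Chen, C. Caramanis and S. Mannor. Robust sparse regression under adversarial corruption. *ICML*, 2013.

[4] M. Soltanolkotabi, E. Elhamifar and E. Candès. Robust subspace clustering. *Annals of Statistics*, 2014.

[5] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. arXiv:1309.1233.

[6] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. arXiv:1307.4891.

[7] Z. Charles, A. Jalali and R. Willett. Sparse subspace clustering with missing and corrupted data. arXiv:1707.02461.

[8] S. Balakrishnan, S. Du, J. Li and A. Singh. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.

[9] L. Liu, Y. Shen, T. Li and C. Caramanis. High dimensional robust sparse regression. arXiv:1805.11643.

[10] D. Adil, J. Błasiok, H. Chen and D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.

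[11] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. arXiv:1604.06443.

[12] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. arXiv:1704.03866.

[13] I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547.

[14] I. Diakonikolas, G. Iakovidis, D. Kane and T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

[15] C. Gao, J. Liu, Y. Yao and W. Zhu. Robust estimation and generative adversarial nets. *ICLR*, 2019.

[16] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

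[17] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[19] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
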